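\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pt}{\tilde{\mathbb{P}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Vs}{\mathcal{V}^{\mathrm{std}}}
\newcommand{\Vw}{\mathcal{V}^{\mathrm{wf}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sn}[1]{\lVert#1\rVert_{*}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{assumption}{Assumption}

\title[Separating waste-free and standard SMC]{A polynomial separation between
waste-free and standard sequential Monte Carlo}
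\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dau and Chopin showed, on an artificial model, that waste-free SMC comes within
a constant factor of a well-tuned standard SMC sampler. We show that it can be
better by a power of the dimension. The example is a large deviation
probability for a sum of $d$ independent Bernoulli variables with heterogeneous
parameters, estimated through nested level sets and random-scan Gibbs moves.
The product of cost and asymptotic variance has optimal order $d^2$ for
waste-free SMC. For standard SMC, with a constant number of particles and
multinomial resampling, its minimum over all deterministic choices of levels
and numbers of MCMC steps has order $d^{5/2}$. The separation persists for
finite samples, when the probabilities of all the levels used must be estimated
to a fixed relative accuracy. Standard SMC reaches its optimal order with about
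$\sqrt d$ steps per level, the square root of the relaxation time. This comes
from a general stability bound for positive reversible kernels, bounded weights
and targets that satisfy a coupling condition. The same bound shows that, for
such models with non-degenerate weights, the gain cannot be of larger order.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

An SMC (sequential Monte Carlo) sampler tracks distributions
$\pi_0,\ldots,\pi_T$ with $N$ weighted particles. In the standard version, each
iteration resamples $N$ particles, runs $k$ MCMC (Markov chain Monte Carlo)
steps from each, and keeps the end points. The waste-free version of
\citet{DC} resamples $M$ particles, runs a chain of length $P$ from each, and
keeps all $N=MP$ states.

\citet[Proposition 5]{DC} compare the two on a rare-event model whose kernels
either stay put or draw exactly from the target. There, standard SMC is stable
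only if $k$ is at least of the order of the relaxation time of the kernel. At
equal cost and over a long horizon, the variance of waste-free SMC is at most
four times that of standard SMC, whatever the value of $k$. The authors ask for
conditions under which waste-free SMC dominates.

One could read this as saying that waste-free SMC spares the user the choice of
$k$, but is otherwise comparable to a standard sampler for which $k$ has been
chosen well. The purpose of this paper is to find out how much more it can do.

\subsection{Motivation and plan}

The kernel in that comparison has a single time scale. Practical kernels have
several. In a rare-event problem, the distance to the current threshold may
relax in a few steps, while other features of the state need a full sweep of
the coordinates. Many weight evaluations are then needed to average out the
fast variable, and long ancestral lines are needed to track the slow ones.
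Standard SMC pays for the product of these two requirements. Waste-free SMC
need not, as one long chain meets both.

We turn this observation into a theorem for a textbook problem, the upper tail
of a sum of $d$ independent Bernoulli variables with heterogeneous parameters,
with Gibbs moves; see Section~\ref{sec:setting}. Section~\ref{sec:upper} gives
general upper bounds for both samplers. Section~\ref{sec:lower} contains the
main result, a lower bound for standard SMC that holds for all deterministic
levels and numbers of MCMC steps. Together, these bounds show that the optimal
product of cost and asymptotic variance has order $d^2$ for waste-free SMC and
$d^{5/2}$ for standard SMC. We also determine the largest order that such a
gain can have, in terms of the spectral gap, for positive reversible kernels
and bounded, non-degenerate weights. Section~\ref{sec:conclusion} discusses the
scope of these results. The longer proofs are in the appendix.

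\subsection{Related work}

Apart from \citet{DC}, the closest work is \citet{LCV}, which builds on
\citet{MMS}. For a relative error $\varepsilon$ on the normalising constant,
they obtain, up to logarithms, the costs $T^3/(\gamma\varepsilon^2)$ for
waste-free SMC and $T^2\tau/\varepsilon^2$ for standard SMC, where $\gamma$ is a
spectral gap and $\tau$ a mixing time. In our example, with unit spacing of the
levels, these expressions are at least of order $d^4$ and $d^3$. They also give
an asymptotic lower bound $T^2/(\gamma\varepsilon^2)$ for waste-free SMC with
specially chosen kernels. None of these bounds separates the two algorithms,
and we know of no earlier proof that waste-free SMC beats every tuning of the
standard sampler by a power of the dimension.

SMC on nested sets is also called subset simulation or multilevel splitting
\citep{AB,CDFG}. Stability bounds based on functional inequalities go back to
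\citet{EM} and \citet{Schweizer}. Tempering in high dimension is studied by
\citet{BCJ}. \citet{PCB} show that waste-free SMC and annealed importance
sampling have the same efficiency in the limit of dense temperatures. Our
coupling condition is close in spirit to the transport action used by
\citet{GTC} and \citet{HJLWZ} to analyse a single annealed chain.

The lower bound uses three known ideas. A driven Markov chain lags behind its
equilibrium \citep{VJ}. An importance sampling estimate fails when some event
is likely under the target but is unlikely to be sampled \citep{CD}. The SMC
estimate of a normalising constant is a likelihood ratio between two particle
systems \citep{ADH}.

\section{Algorithms and model}
\label{sec:setting}

\subsection{Notations}

Let $\nu$ be a probability measure and let $G_0,\ldots,G_T$ be non-negative
functions. We write $\pi(f)=\int f\,d\pi$. Starting from $\pi_{-1}=\nu$, define
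\[
\ell_t=\pi_{t-1}(G_t),\qquad \bar G_t=G_t/\ell_t,\qquad
\pi_t(dx)=\bar G_t(x)\pi_{t-1}(dx),\qquad L_t=\ell_0\cdots\ell_t,
\]
where $0<\ell_t<\infty$. For $t\geq1$, $K_t$ is a Markov kernel with invariant
distribution $\pi_{t-1}$, and
$\Dir_t(\varphi)=\pi_{t-1}\{\varphi(\varphi-K_t\varphi)\}$ is its Dirichlet
form. We denote by $v_\infty(K_t,f)$ the asymptotic variance of averages of $f$
along a stationary chain with kernel $K_t$.

\subsection{The two samplers}

Both samplers draw $X_0^{1:N}$ independently from $\eta_0=\nu$, and give
particle $X_t^n$ the normalised weight $W_t^n\propto G_t(X_t^n)$. They differ
at times $t\geq1$.

\emph{Standard SMC} takes integers $k_t\geq0$ as inputs. Given the past, it
draws $X_t^{1:N}$ independently from
\[
\eta_t=\sum_{n=1}^NW_{t-1}^nK_t^{k_t}(X_{t-1}^n,\cdot).
\]

\emph{Waste-free SMC} draws $M$ points independently from
$\sum_nW_{t-1}^n\delta_{X_{t-1}^n}$, and runs $P-1$ steps of $K_t$ from each.
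The $N=MP$ states of these chains, starting points included, form $X_t^{1:N}$.

In both cases, $L_t$ is estimated by $L_t^N=\ell_0^N\cdots\ell_t^N$, where
$\ell_t^N=N^{-1}\sum_nG_t(X_t^n)$. If all weights vanish, the algorithm stops
and the remaining estimates are zero. Let $\Lambda_t=L_t^N/L_t$,
$\Lambda_{-1}=1$, and
\[
\Omega_\varepsilon=\Big\{\max_{0\leq t\leq T}|\Lambda_t-1|\leq\varepsilon\Big\}.
\]

For bounded $G_t$, the variable $\sqrt N(\Lambda_T-1)$ of standard SMC is
asymptotically normal \citep[Chapter 9]{DelMoral}, with variance
\begin{equation}\label{eq:Vstd}
\Vs=\sum_{t=0}^T\Var_{\pi_{t-1}}(h_t),\qquad
h_T=\bar G_T,\quad h_t=\bar G_t\,K_{t+1}^{k_{t+1}}h_{t+1}.
\end{equation}
If moreover the kernels are uniformly ergodic, the same holds for waste-free
SMC as $P\to\infty$ with $M$ fixed \citep[Theorem 2]{DC}, with variance
\begin{equation}\label{eq:Vwf}
\Vw=\Var_\nu(\bar G_0)+\sum_{t=1}^Tv_\infty(K_t,\bar G_t).
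\end{equation}
We take \eqref{eq:Vstd} and \eqref{eq:Vwf} as definitions.

\subsection{A rare-event problem}
\label{sub:model}

Fix $0<p_-<p_+<\beta<1$ and $\sigma>0$. Let $\nu$ be the law on $\{0,1\}^d$ of
independent Bernoulli variables whose parameters $p_i$, with average $\bar p$,
satisfy
\begin{equation}\label{eq:hetero}
p_-\leq p_i\leq p_+,\qquad \frac1d\sum_{i=1}^d(p_i-\bar p)^2\geq\sigma^2.
\end{equation}
Put $|x|=\sum_ix_i$, $A_s=\{x:|x|\geq s\}$ and $\mu_s=\nu(\cdot\mid A_s)$. The
goal is to estimate $\nu(A_{s_\star})$, where $s_\star=\lfloor\beta d\rfloor$.
For instance, half of the components of a system fail with probability $1/8$,
the others fail with probability $1/4$, and we want the probability that at
least half of all components fail.

Let $R_s$ be the random-scan Gibbs kernel of $\mu_s$. It picks a coordinate $i$
uniformly, proposes a new Bernoulli$(p_i)$ value for it, and accepts unless the
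result lies outside $A_s$.

A \emph{design} consists of deterministic integer levels
$0=s_{-1}\leq s_0\leq\cdots\leq s_T=s_\star$, with $T$ arbitrary, and of
deterministic numbers of steps $k_1,\ldots,k_T$. It specifies
$G_t=\ind_{A_{s_t}}$, $\pi_t=\mu_{s_t}$ and $K_t=R_{s_{t-1}}$. For waste-free
SMC we set $k_t=1$. The \emph{unit levels} are $s_t=t$, with $T=s_\star$.
Counting Bernoulli draws, we charge either sampler the cost $NS$, where
\[
S=d+\sum_{t=1}^Tk_t.
\]

In all statements about this model, $c$ and $C$ are positive constants that
depend only on $(p_-,p_+,\beta,\sigma)$ and may change from line to line, and
$d$ exceeds such a constant.

\section{Upper bounds}
\label{sec:upper}

\subsection{Assumptions}

The bounds of this section hold on a general state space.

\begin{assumption}[K]
Each $K_t$ is $\pi_{t-1}$-reversible, and its spectrum on the centred functions
of $L^2(\pi_{t-1})$ lies in $[0,1-\gamma]$, where $\gamma>0$.
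\end{assumption}

\begin{assumption}[G]
There is a constant $D$ such that $\bar G_t\leq D$ for all $t$.
\end{assumption}

\begin{assumption}[C]
There is a constant $\kappa>0$ such that, for each $t\geq1$, some coupling of
$X\sim\pi_{t-1}$ and $Y\sim\pi_t$ satisfies
\[
\E\big[\{\varphi(Y)-\varphi(X)\}^2\big]\leq\kappa\,\Dir_t(\varphi)
\qquad\text{for all }\varphi\in L^2(\pi_{t-1}).
\]
\end{assumption}

Under (K) and (G), the independent coupling gives (C) with
$\kappa=(1+D)/\gamma$. The interesting case is $\kappa\ll1/\gamma$, which
occurs when one target can be turned into the next by a few moves of the kind
that the kernel makes.

\begin{prop}\label{prop:verify}
The model of Section~\ref{sub:model}, with unit levels, satisfies (K), (G) and
(C) with $\gamma=p_-/d$, $D\leq C$ and $\kappa\leq C$.
\end{prop}

The order of $\gamma$ is exact, as the test function $x\mapsto x_1$ shows that
the gap is at most $1/d$.

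\subsection{Asymptotic and non-asymptotic bounds}

\begin{thm}\label{thm:upper}
Assume (K), (G) and (C). Let $T\geq1$ and $0<\varepsilon\leq1/2$.
\begin{enumerate}
\item For waste-free SMC, $\Vw\leq D+2\kappa T$. For all $M\geq1$ and
$P\geq2/\gamma$,
\[
\P(\Omega_\varepsilon^c)\leq\frac1{\varepsilon^2}
\left(\frac{4D+54\kappa T}{N}+\frac{27D\kappa T}{\gamma P^2}\right).
\]
\item For standard SMC with
$k_t=k\geq\max\{4\kappa,2\sqrt{\kappa/\gamma}\}$, one has $\Vs\leq2D(T+1)$ and
\[
\P(\Omega_\varepsilon^c)\leq
\frac{5D(T+1)\{1+\log_2(T+1)\}^2}{N\varepsilon^2}.
\]
\end{enumerate}
\end{thm}

Thus, for bounded $\kappa$, standard SMC is stable with a number of steps of
order $\gamma^{-1/2}$. This is far below the threshold of order $1/\gamma$ in
the example of \citet{DC}. In particular, a lower bound for standard SMC cannot
take for granted that the kernels must be run until they mix.

\section{Comparing the two samplers}
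\label{sec:lower}

\subsection{Lower bound for standard SMC}

\begin{thm}\label{thm:lower}
Consider standard SMC for the model of Section~\ref{sub:model}, with any
design. Then
\begin{enumerate}
\item $\Vs\geq c\,d\exp(c\,d^3/S^2)$;
\item if $\P(\Omega_{1/2})\geq1/2$, then $N\geq c\,d\exp(c\,d^3/S^2)$.
\end{enumerate}
\end{thm}

With unit levels and $k\geq1$ steps per level, the bound reads
$cd\exp(cd/k^2)$. The order $\sqrt d$ given by Theorem~\ref{thm:upper} for $k$
is therefore necessary for a variance of order $d$.

Here is the idea of the proof. The trajectories that carry the normalising
constant, read backwards, are those of a Gibbs sampler whose threshold is being
lowered. When this happens quickly, coordinates switch off in proportions set
by the dynamics. Under \eqref{eq:hetero}, these are not the proportions that
would preserve equilibrium. The mismatch is of order one per level, and
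equilibrium fluctuations are of order $\sqrt d$. Unless about $d$ steps are
made every $\lambda\sqrt d$ levels, the trajectory thus strays about $\lambda$
standard deviations from equilibrium. Only a fraction $e^{-c\lambda^2}$ of the
target mass lies that far out.

\subsection{Optimal costs}

\begin{cor}\label{cor:main}
For the model of Section~\ref{sub:model}, with infima taken over all designs,
\[
cd^2\leq\inf S\Vw\leq Cd^2,\qquad
cd^{5/2}\leq\inf S\Vs\leq Cd^{5/2}.
\]
The least cost $NS$ at which $\P(\Omega_{1/2})\geq1/2$ is at most $Cd^2$ for
waste-free SMC. For standard SMC, it lies between $cd^{5/2}$ and
$Cd^{5/2}\log^2d$.
\end{cor}

\begin{proof}
For the upper bounds, take unit levels and apply
Proposition~\ref{prop:verify} and Theorem~\ref{thm:upper}. For waste-free SMC,
$S\leq2d$, and we choose $M=1$ and $P=\lceil Cd\rceil$. For standard SMC, we
choose $k=\lceil C\sqrt d\rceil$ and $N=\lceil Cd\log^2d\rceil$.

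The lower bounds for standard SMC follow from Theorem~\ref{thm:lower}, because
$e^x\geq\sqrt x$ gives $S\exp(cd^3/S^2)\geq\sqrt c\,d^{3/2}$. Finally, Gibbs
kernels have non-negative spectrum, so
$\Vw\geq\sum_t\Var_{\pi_{t-1}}(\bar G_t)=\sum_t(1/\ell_t-1)\geq\log(1/L_T)$.
This is at least $cd$ by \eqref{eq:decay} below, and $S\geq d$.
\end{proof}

The waste-free sampler that achieves $d^2$ uses every level and one Gibbs step
per particle. It is better, by a factor of order at least $\sqrt d$, than the
standard sampler with any design.

\subsection{How large can the gain be?}

For a given sequence of targets and kernels, define the gain of waste-free SMC
as
\[
\mathcal G=\inf_{k\geq1}\frac{k\,\Vs}{\Vw},
\]
where $\Vs$ is computed with $k_t=k$. To exclude nearly constant weights, we
require that $\sum_{t=0}^T\Var_{\pi_{t-1}}(\bar G_t)\geq a(T+1)$ for some
$a>0$.

\begin{prop}\label{prop:gain}
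Consider models that satisfy this requirement, (K) and (G), with $D$ and $1/a$
bounded, and let $\gamma\to0$.
\begin{enumerate}
\item If (C) holds with bounded $\kappa$, then
$\mathcal G=\bigO(\gamma^{-1/2})$. The model of Section~\ref{sub:model}, with
unit levels, attains this order.
\item With no restriction on $\kappa$, $\mathcal G=\bigO(\gamma^{-1})$, and
this order is also attained.
\end{enumerate}
\end{prop}

The example for the second part is artificial. It hides a sticky kernel, like
that of \citet{DC}, in a set whose probability is at most $\gamma$ under every
target, and it concerns asymptotic variances only. By contrast, the separation
in Corollary~\ref{cor:main} involves an ordinary kernel and is already present
at a fixed accuracy.

\section{Concluding remarks}
\label{sec:conclusion}

\subsection{Scope of the results}

The probability $\nu(A_{s_\star})$ can be computed exactly by convolution. It
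serves here as a benchmark for two generic algorithms that are given the same
family of targets and kernels. Theorem~\ref{thm:lower} concerns the standard
sampler as defined in \citet[Algorithm 1]{DC}, with a constant number of
particles and multinomial resampling at each iteration. It does not cover
adaptive designs, populations of varying size, or other kernels. Its first part
involves the final estimate only. Its second part requires accuracy at each
level that the sampler uses.

\subsection{Further work}

We have not proved the finite-sample lower bound when only $L_T^N$ is required
to be accurate. We also do not know whether the factor $\log^2d$ in
Corollary~\ref{cor:main} is needed. It would be useful to establish
Assumption~(C), with a small constant, for continuous problems such as Gaussian
orthant probabilities.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

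Both parts rest on one inequality. At step $t$, $\norm{\cdot}$ denotes the norm
of $L^2(\pi_{t-1})$.

\begin{lem}\label{lem:key}
For $f\in L^2(\pi_t)$ and centred $\varphi\in L^2(\pi_{t-1})$,
\[
|\pi_{t-1}(\bar G_tf\varphi)|\leq
\sqrt{\kappa\,\pi_t(f^2)\,\Dir_t(\varphi)}+\sqrt{\Var_{\pi_t}(f)}\,\norm\varphi.
\]
\end{lem}

\begin{proof}
Take $(X,Y)$ as in (C). Since $\E\varphi(X)=0$,
\[
\pi_t(f\varphi)=\E[f(Y)\{\varphi(Y)-\varphi(X)\}]
+\E[\{f(Y)-\pi_t(f)\}\varphi(X)].
\]
Apply the Cauchy--Schwarz inequality to each term.
\end{proof}

Let $\F_t$ be the $\sigma$-field generated by the algorithm up to time $t$,
with $\F_{-1}$ trivial. Put
\[
\Gamma_t(f)=\Lambda_{t-1}\frac1N\sum_{n=1}^N\bar G_t(X_t^n)f(X_t^n),
\]
so that $\Gamma_t(1)=\Lambda_t$. Define $Q_tf=K_t^k(\bar G_tf)$ for standard
SMC, and $Q_tf=P^{-1}\sum_{j=0}^{P-1}K_t^j(\bar G_tf)$ for waste-free SMC. In
both cases,
\[
\E[\Gamma_t(f)\mid\F_{t-1}]=\Gamma_{t-1}(Q_tf),\qquad
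\pi_{t-1}(Q_tf)=\pi_t(f),
\]
and hence $\E\Gamma_t(f)=\pi_t(f)$. Let $u_{s,t}=Q_{s+1}\cdots Q_t1$, with
$u_{t,t}=1$; then $\pi_s(u_{s,t})=1$. Let $\tau$ be the first $t$ such that
$|\Lambda_t-1|>\varepsilon$. The event $\{\tau\geq t\}$ belongs to $\F_{t-1}$,
and on it $\Lambda_{t-1}\leq3/2$.

\subsubsection*{Waste-free SMC}
For centred $g\in L^2(\pi_{t-1})$, let
\[
\norm g_{-1}^2=\pi_{t-1}\{g\,(I-K_t)^{-1}g\}
=\sup_\varphi\frac{\pi_{t-1}(g\varphi)^2}{\Dir_t(\varphi)}.
\]
By (K) and the spectral theorem, the average of $g$ over a stationary chain of
length $P$ has variance at most $v_\infty(K_t,g)/P$, and
\begin{equation}\label{eq:spectral}
v_\infty(K_t,g)\leq2\norm g_{-1}^2,\qquad
\Big\lVert\frac1P\sum_{j=0}^{P-1}K_t^jg\Big\rVert
\leq\frac{\norm g_{-1}}{P\sqrt\gamma}.
\end{equation}
Lemma~\ref{lem:key} and the inequality
$\gamma\norm\varphi^2\leq\Dir_t(\varphi)$ give
\begin{equation}\label{eq:minusone}
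\norm{\bar G_tf-\pi_t(f)}_{-1}\leq
\sqrt{\kappa\,\pi_t(f^2)}+\sqrt{\Var_{\pi_t}(f)/\gamma}.
\end{equation}
With $f=1$ we get $v_\infty(K_t,\bar G_t)\leq2\kappa$, which proves the bound
on $\Vw$.

For the second bound we may assume $\chi:=3\sqrt{\kappa/\gamma}/P\leq1$, since
otherwise the right-hand side exceeds one. Write $u_t=u_{t,T}$. If
$\Var_{\pi_t}(u_t)\leq\chi^2$, then \eqref{eq:minusone} and $P\geq2/\gamma$
yield
\[
\norm{\bar G_tu_t-1}_{-1}\leq\sqrt{2\kappa}+\tfrac32\sqrt\kappa\leq3\sqrt\kappa,
\]
and \eqref{eq:spectral} gives $\Var_{\pi_{t-1}}(u_{t-1})\leq\chi^2$. As
$u_T=1$, these bounds hold at every step.

The process $Z_t=\Gamma_t(u_t)$ is a martingale with mean one, and
$\Var(Z_0)\leq2D/N$. Let $f_t(x)$ be the mean square of the average of
$\bar G_tu_t-1$ over a chain of length $P$ started at $x$. Then
$\pi_{t-1}(f_t)\leq18\kappa/P$. The $M$ chains are conditionally independent,
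so
\[
\E[\ind_{\tau\geq t}(Z_t-Z_{t-1})^2]\leq
\frac1M\E[\ind_{\tau\geq t}\Lambda_{t-1}\Gamma_{t-1}(f_t)]\leq\frac{27\kappa}N.
\]
Therefore $\E(Z_{\tau\wedge T}-1)^2\leq(2D+27\kappa T)/N$. Moreover,
$(Z_t-\Lambda_t)^2\leq\Lambda_t\Gamma_t\{(u_t-1)^2\}$, and
$\Lambda_t\leq3D/2$ on $\{\tau\geq t\}$. Summing over $t<T$ gives
$\E(Z_{\tau\wedge T}-\Lambda_{\tau\wedge T})^2\leq3DT\chi^2/2$. The result
follows from
$\varepsilon^2\P(\tau\leq T)\leq\E(\Lambda_{\tau\wedge T}-1)^2$.

\subsubsection*{Standard SMC}
Let $\psi$ be centred with $\norm\psi=1$, and let $\varphi=K_t^k\psi$. For
$z\in[0,1-\gamma]$,
\[
z^{2k}\{1+k\gamma+k(1-z)\}\leq e^{-2k(1-z)}\{1+2k(1-z)\}\leq1.
\]
Hence $(1+k\gamma)\norm\varphi^2+k\Dir_t(\varphi)\leq1$. By reversibility,
$\pi_{t-1}(\psi\,Q_tf)=\pi_{t-1}(\bar G_tf\varphi)$. We apply
Lemma~\ref{lem:key}, then the Cauchy--Schwarz inequality in $\R^2$, and take
the supremum over $\psi$. This gives
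\begin{equation}\label{eq:contract}
\Var_{\pi_{t-1}}(Q_tf)\leq\frac\kappa k\pi_t(f^2)+\frac{\Var_{\pi_t}(f)}{1+k\gamma}
\leq\frac\kappa k\pi_t(f)^2+\Big(1-\frac\kappa k\Big)\Var_{\pi_t}(f).
\end{equation}
The last step uses $2\kappa(1+k\gamma)\leq k^2\gamma$, which follows from the
condition on $k$. By iteration,
$\Var_{\pi_s}(u_{s,t})\leq\min\{1,(t-s)\kappa/k\}$. Since
$h_t=\bar G_tu_{t,T}$, each term of \eqref{eq:Vstd} is at most $2D$.

Next, let $\Delta_s(f)=\Gamma_s(f)-\E[\Gamma_s(f)\mid\F_{s-1}]$. The particles
are conditionally independent, so
\[
\E[\ind_{\tau\geq s}\Delta_s(f)^2]\leq\frac3{2N}\E\Gamma_s(\bar G_sf^2)
\leq\frac{3D}{2N}\pi_s(f^2).
\]
Put $\tilde Z_t=\sum_{s=0}^t\ind_{\tau\geq s}\Delta_s(u_{s,t})$ and
$\tilde Z_{-1}=0$. On $\{\tau\geq t\}$, this sum telescopes to $\Lambda_t-1$.
For $s\leq t'<t$, we apply \eqref{eq:contract} repeatedly to the centred
function $u_{t',t}-1$, and obtain
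\[
\pi_s\{(u_{s,t}-u_{s,t'})^2\}\leq(1-\kappa/k)^{t'-s}(t-t')\kappa/k.
\]
These quantities sum over $s\leq t'$ to at most $t-t'$. For $t'<s\leq t$ we
have $\pi_s(u_{s,t}^2)\leq2$. Martingale increments are orthogonal, so
\[
\E(\tilde Z_t-\tilde Z_{t'})^2\leq\frac{9D}{2N}(t-t'),\qquad-1\leq t'<t\leq T.
\]
We finish with the Rademacher--Menshov argument. There are at most
$1+\log_2(T+1)$ dyadic scales, and each $\tilde Z_t$ is a sum of increments
over dyadic intervals, at most one per scale. At each scale, the second moments
of the increments sum to at most $9D(T+1)/(2N)$. By the Cauchy--Schwarz
inequality,
\[
\varepsilon^2\P(\tau\leq T)\leq\E\max_t\tilde Z_t^2
\leq\{1+\log_2(T+1)\}^2\,\frac{9D(T+1)}{2N}.
\]
This completes the proof.

\subsection{Proof of Proposition~\ref{prop:verify}}

Let $b_j=\nu(|x|=j)$, $B_j=\nu(A_j)$, $w_i=p_i/(1-p_i)$ and
$w_\pm=p_\pm/(1-p_\pm)$. Let $e_i$ be the $i$-th unit vector. The identity
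$(j+1)b_{j+1}=\sum_{|x|=j}\nu(x)\sum_{i:x_i=0}w_i$ gives
\begin{equation}\label{eq:ratio}
w_-\frac{d-j}{j+1}\leq\frac{b_{j+1}}{b_j}\leq w_+\frac{d-j}{j+1}.
\end{equation}
Put $\beta'=(p_++\beta)/2$ and $r=w_+(1-\beta')/\beta'<1$. Let $\mathcal I$ be
the set of integers in $[\beta'd,s_\star]$, so that $|\mathcal I|\geq cd$. By
\eqref{eq:ratio}, $b_{j+1}\leq rb_j$ for $j\geq\beta'd$. Hence
\begin{equation}\label{eq:decay}
B_{j+1}\leq rB_j\quad(j\geq\beta'd),\qquad H:=\log(1/L_T)\geq cd.
\end{equation}

Call $x,y\in A_s$ \emph{neighbours} if $y-x$ is of the form $\pm e_i$ or
$e_i-e_j$. Let $\Lip(f)$ be the maximum of $|f(x)-f(y)|$ over neighbours. The
next lemma uses path coupling \citep{BD} and its usual consequences
\citep{Ollivier}.

\begin{lem}\label{lem:gap}
Let $\gamma=p_-/d$. The kernel $R_s$ is $\mu_s$-reversible, and its spectrum on
centred functions lies in $[0,1-\gamma]$. For $a\in\R^d$, $u>0$ and
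$\Lip(f)\leq1$,
\[
\Var_{\mu_s}\Big(\sum_ia_ix_i\Big)\leq\frac1{4p_-}\sum_ia_i^2,\qquad
\mu_s\{f>\mu_s(f)+u\}\leq e^{-\gamma u^2/2}.
\]
\end{lem}

\begin{proof}
The kernel is an average of conditional expectation operators, so it is
self-adjoint and non-negative. We couple one step from two neighbours $x$ and
$y$.

If $y=x+e_i$, use the same coordinate and the same proposal. When coordinate
$i$ is chosen, the chains merge. When $j\neq i$ is chosen, their difference
remains $e_i$, unless only $x$ rejects, in which case it becomes $e_i-e_j$.

If $y=x+e_i-e_j$, use the same coordinate and proposal outside $\{i,j\}$. The
decisions then agree, because $|x|=|y|$. When $x$ updates $i$, let $y$ update
$j$. Each chain either stays or moves to $x+e_i=y+e_j$, and we can make both
move with probability at least $p_-$. When $x$ updates $j$, let $y$ update $i$.
Each chain either stays or moves to $x-e_j=y-e_i$.

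In all cases the new states are equal or neighbours, and they are equal with
probability at least $\gamma$. Thus $\Lip(R_sf)\leq(1-\gamma)\Lip(f)$. The
neighbour graph is connected, so applying this to eigenfunctions gives the
spectral bound. The variance bound follows, since the Dirichlet form of
$\sum_ia_ix_i$ is at most $\sum_ia_i^2/(4d)$.

Finally, run a chain $(Y_j)$ with kernel $R_s$ from a fixed point. Given the
past, the $j$-th increment of the martingale $R_s^{n-j}f(Y_j)$ lies in an
interval of length $2(1-\gamma)^{n-j}$. The squared lengths sum to at most
$4/\gamma$. Apply the Azuma--Hoeffding inequality and let $n\to\infty$.
\end{proof}

Let $\nu_j=\nu(\cdot\mid|x|=j)$, and identify binary vectors with subsets of
$\{1,\ldots,d\}$. The following coupling is due to \citet{BBKM}. We include a
proof, with the bound that we need.

\begin{lem}\label{lem:slices}
For $j<d$, let $X\sim\nu_j$ and $X'\sim\nu_{j+1}$ be independent, and pick $i$
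uniformly in $X'\setminus X$. Then $X+e_i\sim\nu_{j+1}$. Given $X$, no index is
picked with probability larger than $w_+/\{w_-(d-j)\}$.
\end{lem}

\begin{proof}
The triple $(x,x',i)$ has probability $\nu_j(x)\nu_{j+1}(x')/|x'\setminus x|$.
The involution $(x,x',i)\mapsto(x'-e_i,x+e_i,i)$ preserves the numerator. It
also preserves the denominator, since $|x\setminus x'|+1=|x'\setminus x|$. This
proves the first claim.

Given $X=x$, an index $i\notin x$ is picked with probability
$\E[\ind\{i\in X'\}/|X'\setminus x|]$. Exchanging two coordinates of $X'$
outside $x$ preserves $|X'\setminus x|$, and changes the probability of $X'$ by
a factor of at most $w_+/w_-$. So the $d-j$ selection probabilities, which sum
to one, are within this factor of each other.
\end{proof}

We can now prove the proposition. Lemma~\ref{lem:gap} gives (K). Let
$\alpha_j=B_{j+1}/b_j$. The sequence $(b_j)$ is log-concave by Newton's
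inequalities, so $\alpha_j=\sum_{l\geq1}b_{j+l}/b_j$ is non-increasing. Fix
$s<s_\star$. By \eqref{eq:ratio}, $\alpha_s\geq w_-(1-\beta)$. Hence
$B_s/B_{s+1}=1+1/\alpha_s\leq C$, which is (G).

For (C), draw $X\sim\mu_s$. If $|X|=j$, then with probability
$\alpha_j/\alpha_s$ obtain $Y$ by adding a coordinate as in
Lemma~\ref{lem:slices}; otherwise set $Y=X$. Then $|Y|>s$, and for $j>s$,
\[
\P(|Y|=j)=\frac1{B_s}\Big(b_j-\frac{B_{j+1}}{\alpha_s}+\frac{B_j}{\alpha_s}\Big)
=\frac{b_j}{B_{s+1}}.
\]
Given $|Y|=j$, the law of $Y$ is $\nu_j$. Thus $Y\sim\mu_{s+1}$.

For $j\leq\beta d$ we have $\alpha_j/\alpha_s\leq1\leq C(d-j)/d$. For
$j>\beta d$ we have $\alpha_j\leq(1-r)^{-1}b_{j+1}/b_j\leq C(d-j)/d$. In both
cases, Lemma~\ref{lem:slices} gives $\P(Y=x+e_i\mid X=x)\leq C/d$. The
Dirichlet form of $R_s$ is
\[
\sum_x\mu_s(x)\sum_{i:x_i=0}\frac{p_i}d\{\varphi(x+e_i)-\varphi(x)\}^2,
\]
so (C) holds with $\kappa\leq C$.

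\subsection{Proof of Theorem~\ref{thm:lower}}

We first describe the typical states under $\mu_s$. We then show that the
trajectories which carry the normalising constant often avoid these states, and
deduce the two bounds.

\subsubsection*{Typical states}
On $\R^d$, define the Hilbert seminorm
\[
\sn y^2=\int_0^1F_y(u)^2\,du,\qquad F_y(u)=\sum_{i:p_i\leq u}y_i.
\]
Write $(1-p)y$ for the vector with entries $(1-p_i)y_i$. Then
\begin{equation}\label{eq:norm}
\sn y\leq\sum_i|y_i|,\qquad\Big|\sum_iy_i\Big|\leq C\sn y,\qquad
\sn{(1-p)y}\leq2\sn y.
\end{equation}
The second bound holds because $F_y(u)=\sum_iy_i$ for $u\geq p_+$. The third
holds because $F_{(1-p)y}(u)=(1-u)F_y(u)+\int_0^uF_y$.

If $x\in A_s$ and $X'\sim R_s(x,\cdot)$, a direct computation gives
\begin{equation}\label{eq:drift}
d\,\E(X'-x)=p-x+\ind\{|x|=s\}\,(1-p)x.
\end{equation}

For $q\in[0,1]$, let $\rho_i(q)=p_i/\{1-q(1-p_i)\}$. This function increases
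from $p_i$ to $1$, and its derivative lies in $[c,C]$. For $s\in\mathcal I$,
define $q_s$ by $\sum_i\rho_i(q_s)=s$. Then $q_s\geq c$ and
$|q_s-q_{s'}|\geq c|s-s'|/d$. Put $\rho^s=\rho(q_s)$ and $v^s=(1-p)\rho^s$, and
note that $p-\rho^s=-q_sv^s$. For $\lambda\geq1$, let
\[
E_s=\{x\in A_s:\sn{x-\rho^s}>\lambda\sqrt d\}.
\]

\begin{lem}\label{lem:typical}
For $s\in\mathcal I$, $\mu_s(E_s)\leq Ce^{-c\lambda^2}$.
\end{lem}

\begin{proof}
Let $\bar x$ be the mean of $\mu_s$, let $q=\mu_s(|x|=s)$, and let
$a_i=\Cov_{\mu_s}(x_i,\ind\{|x|=s\})$. By Lemma~\ref{lem:gap},
\[
\sum_ia_i^2=\Cov_{\mu_s}\Big(\sum_ia_ix_i,\ind\{|x|=s\}\Big)
\leq C\Big(\sum_ia_i^2\Big)^{1/2},
\]
so $\sum_ia_i^2\leq C$. The drift \eqref{eq:drift} has mean zero under $\mu_s$,
that is, $\bar x_i\{1-q(1-p_i)\}=p_i+(1-p_i)a_i$. Hence
$\sum_i|\bar x_i-\rho_i(q)|\leq C\sqrt d$. By \eqref{eq:decay},
$0\leq\sum_i\bar x_i-s\leq r/(1-r)$. As all the $\rho_i$ are increasing,
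\[
\sum_i|\rho_i(q)-\rho_i^s|=\Big|\sum_i\rho_i(q)-s\Big|\leq C\sqrt d.
\]
Thus $\sn{\bar x-\rho^s}\leq C\sqrt d$. Lemma~\ref{lem:gap} also gives
$\mu_s(\sn{x-\bar x}^2)\leq Cd$. The function $f(x)=\sn{x-\rho^s}$ therefore
has mean at most $C\sqrt d$. Since $\Lip(f)\leq1$, the tail bound of
Lemma~\ref{lem:gap} applies.
\end{proof}

The next lemma says that the equilibrium does not move in the direction $v^s$.
It is the only place where $\sigma>0$ is used.

\begin{lem}\label{lem:angle}
There is a constant $c_1>0$ such that, for all $s,s'\in\mathcal I$ and
$\theta\in\R$,
\[
\sn{\rho^{s'}-\rho^s-\theta v^s}\geq c_1|s-s'|.
\]
\end{lem}

\begin{proof}
Let $\hat p=\sum_iv_i^sp_i/\sum_iv_i^s$ and $\Phi(y)=\sum_i(\hat p-p_i)y_i$.
Then $\Phi(v^s)=0$. Writing $\hat p-p_i=(1-p_i)-(1-\hat p)$, we see from
\eqref{eq:norm} that $|\Phi(y)|\leq C\sn y$. Let $g(u)=1/\{1-q_{s'}(1-u)\}$.
Then $\rho_i^{s'}-\rho_i^s=(q_{s'}-q_s)v_i^sg(p_i)$, and $g'\leq-q_{s'}$ on
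$[0,1]$. Hence
\begin{align*}
|\Phi(\rho^{s'}-\rho^s)|
&=|q_{s'}-q_s|\sum_iv_i^s(\hat p-p_i)\{g(p_i)-g(\hat p)\}\\
&\geq|q_{s'}-q_s|\,q_{s'}\sum_iv_i^s(p_i-\hat p)^2.
\end{align*}
Since $v_i^s\geq c$, this is at least $c|s-s'|$ by \eqref{eq:hetero}.
\end{proof}

\subsubsection*{The backward chain}
Fix a design, and consider the path distribution
\[
\Q(x_{0:T})=\nu(x_0)\bar G_0(x_0)\prod_{t=1}^TK_t^{k_t}(x_{t-1},x_t)\bar G_t(x_t).
\]
Let $X_{0:T}^\star\sim\Q$. The law of $X_t^\star$ has density $h_t$ with
respect to $\pi_{t-1}$. By reversibility, the path can be generated backwards:
draw $X_T^\star\sim\pi_T$, then
$X_{t-1}^\star\sim K_t^{k_t}(X_t^\star,\cdot)$ for $t=T,\ldots,1$.

We view this as a single chain of fewer than $S$ Gibbs steps, whose kernels
$R_u$ have non-increasing levels $u$. Let $\xi_s$ be its state once all the
steps with $u\geq s$ have been made. Then $\xi_s\in A_s$, and
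\begin{equation}\label{eq:xi}
\xi_s=X_t^\star\qquad\text{for }s_{t-1}<s\leq s_t.
\end{equation}

\begin{lem}\label{lem:lag}
There is a constant $c_0>0$ such that, if $1\leq\lambda\leq c_0d^{3/2}/S$,
then, with probability at least $1-2/\lambda^2$,
\[
\#\{s\in\mathcal I:\xi_s\in E_s\}\geq|\mathcal I|/16.
\]
\end{lem}

\begin{proof}
Let $\delta\in(0,1)$ be a constant, to be chosen below. Consider a block of
consecutive levels in $\mathcal I$. Call it \emph{short} if the chain makes at
most $\delta d$ steps at these levels. Let $Y_0,Y_1,\ldots$ be the states
visited during these steps, and let $\Xi_j$ be the martingale part of
$Y_j-Y_0$. Its increments have mean square seminorm at most one. Call a short
block \emph{quiet} if $\max_j\sn{\Xi_j}\leq\lambda\sqrt d$. By Doob's
inequality, a short block is quiet with probability at least $1-\lambda^{-2}$.

We claim that there is a constant $C_1$ such that, for levels $s>s'$ of a quiet
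block,
\begin{equation}\label{eq:claim}
\xi_s\notin E_s\text{ and }\xi_{s'}\notin E_{s'}
\quad\Longrightarrow\quad s-s'\leq C_1\lambda\sqrt d.
\end{equation}
Write $\xi_s=Y_a$ and $\xi_{s'}=Y_b$, where the steps from $a$ to $b$ are those
with levels $u\in[s',s)$. Until $\delta$ is chosen, the constants $C$ do not
depend on it.

First, for $a\leq j\leq b$,
\begin{equation}\label{eq:count}
s'\leq|Y_j|\leq s+C\lambda\sqrt d.
\end{equation}
The lower bound is clear. If $|Y_j|>s$, take the least $i\geq a$ such that
$|Y_l|\geq s$ for all $l\in[i,j]$. Either $i=a$ or $|Y_i|=s$, so
$|Y_i|\leq s+C\lambda\sqrt d$ by \eqref{eq:norm}. From $i$ to $j$, the
indicator in \eqref{eq:drift} vanishes, and $|Y_l|$ has drift
$\bar p-|Y_l|/d<0$. Hence $|Y_j|\leq|Y_i|+C\sn{\Xi_j-\Xi_i}$, which proves
\eqref{eq:count}.

Next, put $y_j=Y_j-\rho^s$ and $\Delta=\max_{a\leq j\leq b}\sn{y_j}$. By
\eqref{eq:drift}, $d$ times the drift of a step at level $u$ equals
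\[
(\ind\{|Y_j|=u\}-q_s)\,v^s-y_j+\ind\{|Y_j|=u\}\,(1-p)y_j.
\]
This is a multiple of $v^s$ plus a vector of seminorm at most $3\Delta$. We sum
over the steps, and add $y_a$ and the martingale part. This gives numbers
$\theta_j$ such that
\begin{equation}\label{eq:line}
\sn{y_j-\theta_jv^s}\leq\zeta:=3\lambda\sqrt d+3\delta\Delta,
\qquad a\leq j\leq b.
\end{equation}
The coordinates of $y_j$ sum to $|Y_j|-s$. So \eqref{eq:norm},
\eqref{eq:count} and \eqref{eq:line} give
\[
\sn{\theta_jv^s}\leq|\theta_j|\sum_iv_i^s\leq(s-s')+C\lambda\sqrt d+C\zeta.
\]
It follows that $\Delta\leq(s-s')+C\lambda\sqrt d+C\delta\Delta$. For small
$\delta$, this implies $\Delta\leq2(s-s')+C\lambda\sqrt d$. Now use
\eqref{eq:line} at $j=b$, the bound $\sn{Y_b-\rho^{s'}}\leq\lambda\sqrt d$, and
Lemma~\ref{lem:angle}:
\[
c_1(s-s')\leq\lambda\sqrt d+\zeta\leq6\delta(s-s')+C\lambda\sqrt d.
\]
Requiring also $\delta\leq c_1/12$ proves \eqref{eq:claim}.

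Split $\mathcal I$ into blocks of length
$J=\lceil2C_1\lambda\sqrt d\rceil+2$, and discard the remainder. By
\eqref{eq:claim}, at least half of the levels of a quiet block satisfy
$\xi_s\in E_s$. Since $S\geq d$, we have $J\leq Cc_0d$. For small $c_0$, the
blocks therefore cover at least $|\mathcal I|/2$ levels. Those that are not
short cover at most $JS/(\delta d)\leq Cc_0d/\delta$ levels, which is at most
$|\mathcal I|/4$ for small $c_0$. So the short blocks cover at least
$|\mathcal I|/4$ levels. By Markov's inequality, at least half of them are
quiet with probability at least $1-2/\lambda^2$.
\end{proof}

Define the test functions
\begin{equation}\label{eq:psi}
\psi_t=\sum_{s\in\mathcal I\cap(s_{t-1},s_t]}\ind_{E_s},\qquad t=0,\ldots,T.
\end{equation}
By \eqref{eq:xi}, $\sum_t\psi_t(X_t^\star)$ is the count in
Lemma~\ref{lem:lag}. Let $s^{(1)}<s^{(2)}<\cdots$ be the levels that appear in
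$\psi_t$. Then $\psi_t\leq\psi_t^2\leq\sum_j(2j-1)\ind_{E_{s^{(j)}}}$. By
\eqref{eq:decay} and Lemma~\ref{lem:typical},
$\pi_{t-1}(E_{s^{(j)}})\leq Cr^{j-1}e^{-c\lambda^2}$. At most $d$ of the
functions $\psi_t$ are non-zero, so there are constants $C_2$ and $c_2$ such
that
\begin{equation}\label{eq:omega}
\sum_{t=0}^T\pi_{t-1}(\psi_t^2)\leq\omega:=C_2\,d\,e^{-c_2\lambda^2}.
\end{equation}
Fix a constant $\lambda_0\geq6$ such that $\omega\leq|\mathcal I|/256$ whenever
$\lambda\geq\lambda_0$. From now on, $\lambda=c_0d^{3/2}/S$.

If $\lambda<\lambda_0$, then $d^3/S^2$ is bounded. It therefore suffices to
prove, for each part of the theorem, the lower bound $cd$ for all designs, and
the lower bound $cd^2/\omega$ when $\lambda\geq\lambda_0$.

\subsubsection*{Proof of the first part}
The density $h_t$ vanishes outside $A_{s_t}$, so
$\pi_{t-1}(h_t^2)\geq1/\ell_t$. Hence
$\Vs\geq\sum_t(1/\ell_t-1)\geq H\geq cd$. If $\lambda\geq\lambda_0$, then
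Lemma~\ref{lem:lag}, \eqref{eq:omega} and the Cauchy--Schwarz inequality give
\[
\frac{|\mathcal I|}{32}\leq\sum_t\pi_{t-1}(h_t\psi_t)
=\sum_t\pi_{t-1}(\psi_t)+\sum_t\pi_{t-1}\{(h_t-1)\psi_t\}
\leq\omega+\sqrt{\omega\Vs}.
\]
Thus $\Vs\geq cd^2/\omega$.

\subsubsection*{Proof of the second part}
We use the conditional particle system of \citet{ADH}. Under $\Pt$, first draw
$X_{0:T}^\star\sim\Q$. At each time $t$, set one uniformly chosen particle to
$X_t^\star$, and draw the other $N-1$ independently from $\eta_t$. The law of
the particle array under $\Pt$ has density $\Lambda_T$ with respect to its law
under $\P$. To check this, sum the probability of an array over the positions
of $X_0^\star,\ldots,X_T^\star$, in that order, and use
\[
\frac1N\sum_nG_{t-1}(X_{t-1}^n)K_t^{k_t}(X_{t-1}^n,x)=\ell_{t-1}^N\,\eta_t(x).
\]

\begin{lem}\label{lem:test}
Let $f_t$ be functions that may depend on the particles before time $t$. Put
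\[
\Sigma=\sum_t\Var_{\eta_t}(f_t),\qquad
U=\sum_t\{f_t(X_t^\star)-\eta_t(f_t)\},
\]
where the sums end if the algorithm stops. Let $b,y>0$, and let $F$ be an event
of the particle array on which $\Lambda_T\geq1/2$ and $\Sigma\leq b$. Then
\[
\P(F)\leq\frac{12Nb}{y^2}+2\,\Pt(F,\,U<y).
\]
\end{lem}

\begin{proof}
Let $Z=\sum_t\sum_n\{f_t(X_t^n)-\eta_t(f_t)\}$. Under $\P$, this is the final
value of a martingale with predictable quadratic variation $N\Sigma$. Stopping
before that variation exceeds $Nb$, we obtain from Chebyshev's inequality that
$\P(F,\,Z\geq y/2)\leq4Nb/y^2$.

Under $\Pt$, given the distinguished path and its positions, $Z-U$ is the final
value of a martingale with predictable quadratic variation $(N-1)\Sigma$. In
the same way, $\Pt(F,\,Z-U\leq-y/2)\leq4Nb/y^2$. Since $\Lambda_T\geq1/2$ on
$F$,
\[
\P(F,\,Z<y/2)\leq2\,\Pt(F,\,Z<y/2)\leq2\,\Pt(F,\,U<y)+8Nb/y^2.\qedhere
\]
\end{proof}

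Write $\Omega=\Omega_{1/2}$, and assume that $\P(\Omega)\geq1/2$. We first show
that $N\geq cd$. Let $a_t=\eta_t(G_t)$. Take $f_t=G_t\log(1/a_t)/(1-a_t)$ if
$0<a_t<1$, and $f_t=0$ otherwise. Let $U_0=\sum_t\log(1/a_t)$, which is finite
on $\Omega$. Then $U=U_0$ under $\Pt$. Also $\Sigma\leq U_0$, because
$a\log(1/a)\leq1-a$. On $\Omega$,
\[
\prod_t\frac{\ell_t^N}{a_t}=\Lambda_Te^{U_0-H}.
\]
Under $\P$ this product, set to zero on extinction, has mean at most one. Hence
$\P(\Omega,\,U_0>2H)\leq2e^{-H}$. Under $\Pt$, given the past, $N\ell_t^N-1$ is
binomial with parameters $N-1$ and $a_t$. So $a_t/\ell_t^N$ has conditional
mean $1-(1-a_t)^N\leq1$, and the reciprocal of the product has mean at most
one. Hence $\Pt(\Omega,\,U_0<H/2)\leq\frac32e^{-H/2}$. Lemma~\ref{lem:test},
with $F=\Omega\cap\{U_0\leq2H\}$, $b=2H$ and $y=H/2$, now gives
\[
\frac12\leq\frac{96N}H+5e^{-H/2}.
\]
Since $H\geq cd$, we obtain $N\geq cd$.

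Finally, suppose that $\lambda\geq\lambda_0$, and take $f_t=\psi_t$ from
\eqref{eq:psi}. Let $\Sigma'=\sum_t\eta_t(\psi_t^2)\geq\Sigma$. By induction on
$t$, $\E[\Lambda_{t-1}\eta_t(f)]=\pi_{t-1}(f)$ for every deterministic $f$. On
$\Omega$ we have $\Lambda_{t-1}\geq1/2$ for all $t$, so \eqref{eq:omega} gives
$\E[\ind_\Omega\Sigma']\leq2\omega$. The event
$F=\Omega\cap\{\Sigma'\leq8\omega\}$ therefore has probability at least $1/4$.
On $F$,
\[
U\geq\sum_t\psi_t(X_t^\star)-8\omega\geq\sum_t\psi_t(X_t^\star)-|\mathcal I|/32.
\]
With $y=|\mathcal I|/32$, Lemma~\ref{lem:lag} gives
$\Pt(F,\,U<y)\leq2/\lambda^2\leq1/18$. Lemma~\ref{lem:test} with $b=8\omega$
then yields
\[
\frac14\leq\frac{96N\omega}{y^2}+\frac19.
\]
Thus $N\geq cd^2/\omega$, and the theorem is proved.

\subsection{Proof of Proposition~\ref{prop:gain}}

By (K), $\Vw\geq\sum_t\Var_{\pi_{t-1}}(\bar G_t)\geq a(T+1)$.
Theorem~\ref{thm:upper} then gives
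\[
\mathcal G\leq\frac{2D}a\Big\lceil\max\{4\kappa,2\sqrt{\kappa/\gamma}\}\Big\rceil.
\]
Both upper bounds follow, the second by taking $\kappa=(1+D)/\gamma$.

The model of Section~\ref{sub:model} with unit levels has $a\geq c$, by
\eqref{eq:decay}. It also has $S\leq2kd$ and $\Vw\leq Cd$. Hence
Corollary~\ref{cor:main} gives $\mathcal G\geq c\sqrt d$, which is of order
$\gamma^{-1/2}$.

For the last claim, fix $\gamma\leq1/2$. Let $\nu$ be uniform on $[0,1]$, and
let $G_t=\ind_{[0,2^{-t}]}$, so that we may take $D=2$ and $a=1/2$. Put
$B=[0,\gamma2^{-T}]$. Let $\Pi_t$ be conditional expectation given $\ind_B$
under $\pi_{t-1}$, and define
\[
K_tf=\gamma\,\pi_{t-1}(f)+(1-\gamma)\Pi_tf.
\]
These kernels satisfy (K). For $t\geq1$, let $g=\bar G_t-1$ and
$b=\pi_{t-1}(B)\leq\gamma/2$. Then $\norm g=1$ and
$\norm{\Pi_tg}^2=b/(1-b)\leq\gamma$. So
$v_\infty(K_t,g)\leq1+(2/\gamma)\norm{\Pi_tg}^2\leq3$, and $\Vw\leq3T$.

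For every $k$, $\Vs\geq\sum_t(1/\ell_t-1)=T$. Moreover,
$h_0\geq2^T(1-\gamma)^{kT}$ on $B$. If $k\leq1/(8\gamma)$, then
$(1-\gamma)^{2k}\geq3/4$, and so $1+\Vs\geq\nu(h_0^2)\geq\gamma(3/2)^T$. For
$T$ large enough, it follows that $\mathcal G\geq1/(24\gamma)$.

\end{document}
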